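# The Minimax Regret of Ordering Items under a Position-Weighted Maximum Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent ranked bandit, the reward of a list is the largest product of an item's value and the weight of its position. We study the cost of learning to order $d$ known items under this reward, when an oblivious adversary chooses values in $[0,1]$ and all $d$ values are observed. We determine the minimax regret up to universal constants, for every non-increasing weight vector, every $d\ge2$ and every horizon $n$. For $n\ge d$, it is a weighted $\ell_2$ norm of the upper half of the weights plus a weighted $\ell_1$ norm of the lower half, both measured from the median weight. Shorter horizons bring a third term. With uniformly arriving users, we obtain a lower bound for the latent ranked bandit, which is tight when the hott-topics items are known. The matching algorithm is explicit but not computationally efficient.

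## 1 Introduction

This work asks how quickly the best order of a list can be learned when the user benefits from only one of its items. The question comes from *Non-stochastic Low Rank Bandit* [Anonymous]. The agent in that paper must find $d$ good items and learn how to order them for each user. It earns the maximum of $\mu(k)x(\pi(k))$ over positions $k$, where $\pi$ is the order, $x$ holds the item values and $\mu$ holds the position weights. For binary values, this reward includes reciprocal rank, top-$q$ coverage and min-sum set cover.

That paper leaves the ordering to the weighted majority algorithm [Littlestone and Warmuth, 1994]. Run over all $d!$ orders, this guarantees regret $O(\sqrt{nd\log d})$ for one user. Sharp rates are known for some zero-one weights [Cesa-Bianchi *et al.*, 1997; Streeter and Golovin, 2008; Kwon and Perchet, 2016]. We know of no earlier characterization for general weights.

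Two observations drive our result. First, high positions compete for rounds, because a valuable item near the top hides the items below it. Their costs therefore add in squares. Second, the best order fills its lowest positions with items that rarely matter. These positions are cheap to learn, but their costs add linearly.

We make three contributions. First, we prove a lower bound for all weights and horizons, using only binary values. Second, we match it for values in $[0,1]$ and $d$ known items. In particular, the factor $\sqrt{\log d}$ above is never needed, and reciprocal-rank weights have regret $\Theta(\sqrt{n\log d})$ for $n\ge d$. Third, we extend both bounds to $K$ uniformly arriving users. We do not address the cost of finding the $d$ items.

Sections 2 and 3 give the notation and the problem. Section 4 describes the algorithm, and Section 5 proves the bounds. Examples, related work and conclusions follow in Sections 6 to 8.

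## 2 Background

Let $d\ge2$, $[d]=\{1,\dots,d\}$ and $z_+=\max\{z,0\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants only. For a permutation $\pi\in\Pi_d$, the item in position $k$ is $\pi(k)$. For non-negative weights $w$ and values $x\in[0,1]^d$, let
$$f_w(\pi,x)=\max_{k\in[d]}w(k)\,x(\pi(k)).$$
This function is non-decreasing in $w$, and 1-Lipschitz in $w$ for the maximum norm.

For $k\le d$ and $2^j\le d$, define
$$\ell_k=\log(ed/k),\qquad h_k=k\ell_k,\qquad H_j=h_{2^j}.$$
The sequence $h_k$ increases, and $k\le h_k\le d$. We use the elementary bounds
$$\log\binom dk\le h_k\le\sum_{q\le k}\ell_q\le2h_k,\qquad \log\lfloor d/k\rfloor\ge\ell_k/4\ \ \text{ for }k\le d/2. \tag{1}$$
For $k\le k'\le d$, we have $\ell_k=\ell_{k'}+\log(k'/k)$ and $\ell_{k'}\ge1$, so
$$\frac{h_{k'}}{h_k}\ge\frac{k'/k}{1+\log(k'/k)}. \tag{2}$$
In particular, $1.1H_j\le H_{j+1}\le2H_j$. Finally, every non-negative non-increasing sequence satisfies
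$$\sum_j2^jz_{2^j}\le2\sum_kz_k. \tag{3}$$

## 3 Setting

Fix weights $1\ge\mu(1)\ge\dots\ge\mu(d)\ge0$. An adversary fixes $x_1,\dots,x_n\in[0,1]^d$. In round $t$, the agent chooses $\pi_t\in\Pi_d$, possibly at random, and then observes $x_t$. The minimax regret is
$$\mathcal R(n)=\inf_{\text{agents}}\ \sup_{x_1,\dots,x_n}\ \Big[\max_\pi\sum_{t=1}^nf_\mu(\pi,x_t)-\mathbb E\sum_{t=1}^nf_\mu(\pi_t,x_t)\Big].$$
Padding with zero vectors shows that $\mathcal R$ is non-decreasing. Restarting the agent shows that it is subadditive.

**The rate.** Let $m=\lceil d/2\rceil$ and $\beta=\mu(m)$. Let $\kappa$ be the smallest $k\le m$ with $h_k\ge n$, or $m$ if there is none. Set
$$a_k=\mu(k)-\mu(\kappa)\ \text{ for }k<\kappa,\qquad a_k=0\ \text{ for }k\ge\kappa,$$
$$\tau_k=h_k/n,\qquad \sigma(k)=\min\{m,\lceil ke^{\tau_k}\rceil\},$$
$$b_k=\beta-\mu(d+1-k),\qquad \psi_k=\min\big\{n/d,\sqrt{n\ell_k/d}\big\}\qquad\text{for }k\le d-m.$$
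The rate is $\Psi(n)=A+S+B$, where
$$A=\sqrt{n\sum_{k<\kappa}a_k^2\ell_k},\qquad S=n\max_{\kappa\le k\le m}\big[\mu(k)-\mu(\sigma(k))\big],\qquad B=\sum_{k\le d-m}b_k\psi_k.$$
These terms belong to the top, middle and bottom positions. If $n\ge d$, then $\kappa=m$ and $S=0$.

If $k\ge\kappa$ and $\sigma(k)<m$, then $\tau_k\ge1$, and (2) gives
$$\sigma(k)\ge ke^{\tau_k},\qquad \frac{\tau_{\sigma(k)}}{\tau_k}\ge\frac{e^{\tau_k}}{1+\tau_k}\ge\frac e2. \tag{4}$$

**Many users.** In the latent ranked bandit, the values of $K$ users for $L\ge d$ items are $M_t=U_tV^{\mathsf T}$. The matrices $U_t\in[0,1]^{K\times d}$ are fixed in advance. The rows of $V$ are non-negative and have sum at most one. Each is a convex combination of zero and the $d$ hott-topics rows $J_*$.

In round $t$, a user $i_t$ arrives. The agent shows $d$ items and observes their values $M_t(i_t,\cdot)$. Its reward is compared with that of the order of $J_*$ that is best for this user's rows in $M_1,\dots,M_n$. We take arrivals to be independent and uniform.

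## 4 Algorithm

We write the reward as a sum of components. Each component depends on the order only through a coarse description, and has its own learning rate.

### 4.1 Aggregation

A *component* $c$ has a map $Z_c$ on $\Pi_d$ with $|Z_c|$ values, a *range* $\rho_c$, and a *rate* $\epsilon_c\in(0,1]$. These are fixed in advance. After round $t$, the agent learns a function $g_{t,c}:\Pi_d\to[-\rho_c,\rho_c]$ that depends on $\pi$ only through $Z_c(\pi)$. Components of range zero are omitted.

For a distribution $p$ on $\Pi_d$, let $p^c$ be the law of $Z_c$, and let $\operatorname{Ent}$ denote Shannon entropy.

> **Algorithm 1** Aggregation of components
>
> Set $\eta_c=\epsilon_c/(2\rho_c)$. For $t=1,\dots,n$:
>
> 1. Choose $p_t$ to maximize
> $$F_{t-1}(p)=\sum_c\frac1{\eta_c}\Big[\operatorname{Ent}(p^c)+\sum_{t'<t}\mathbb E_p\log(1+\eta_cg_{t',c})\Big].$$
> 2. Draw an order from $p_t$, and receive all functions $g_{t,c}$.

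### 4.2 Components

Let $\lambda=A/n$, $\hat a_k=a_k\mathbf 1\{a_k>\lambda\}$ and $\alpha_j=\hat a_{2^j}$. Call an index $k\le d-m$ *learnable* if $\ell_k\le n/d$. For $j\ge0$, define *blocks* of positions
$$P_j=\{k:2^j\le k<2^{j+1},\ \hat a_k>0\},$$
$$Q_j=\{d+1-k:2^j\le k<2^{j+1},\ k\text{ learnable}\}.$$
A position in $P_j$ carries the number $a_k\in[0,\alpha_j]$. A position in $Q_j$ carries $b_k\in[0,b_{2^j}]$. Empty blocks are ignored.

We describe orders in stages $s=0,\dots,\bar s$, where $\bar s=\lceil2\log_2d\rceil$. At stage $s$, the blocks with $j\le s$ are *open*.

For $s<\bar s$, cut the interval of each open block into $4^{s-j+1}$ equal *cells*, nested across stages. Two positions are in the same *class* if they share an open block and a cell, or if neither is in an open block. At stage $\bar s$, each position is its own class, and each cell shrinks to the number carried.

Let $Z_s(\pi)$ record the class of each item's position. Every component created at stage $s$ uses the map $Z_s$. This is valid because all weights used at that stage are constant on its classes.

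**Top components.** Given a baseline $y_t$, specified in Section 4.3, define
$$\phi_t(a,i)=\min\big\{a,\ \big((\mu(\kappa)+a)x_t(i)-y_t\big)_+\big\},\qquad G_t(\pi)=\max_k\phi_t(\hat a_k,\pi(k)).$$
The function $\phi_t$ is non-decreasing and 1-Lipschitz in $a\ge0$, and vanishes at $a=0$.

Start with all $\hat a_k$ replaced by zero in $G_t$. For $s=0,\dots,\bar s$, and within each stage for $j=0,\dots,s$, raise the numbers in $P_j$ to the lower ends of their cells. The resulting increase of the maximum is a component, with range $4^{j-s}\alpha_j$ and rate $\lambda/\alpha_j$. These components sum to $G_t$.

**Bottom components.** These are used only when $\kappa=m$. Define surrogate weights
$$\nu(k)=\beta+\hat a_k\ \ (k\le m),\qquad \nu(d+1-k)=\beta-b_k\mathbf 1\{k\text{ learnable}\}\ \ (k\le d-m).$$
Let $D_t(\pi)=(\beta\|x_t\|_\infty-f_\nu(\pi,x_t))_+$. If no index is learnable, then $D_t=0$ and no component is needed.

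Otherwise $n\ge d$. Start from the constant weights $w=\beta+\alpha_0$, and lower them to $\nu$ by the following steps at each stage $s$.

- **Shared step.** Give each position in an open $P_j$ the weight $\beta$ plus the upper end of its cell. Give $Q_s$ the weight $\beta$. Give all positions outside the open blocks the weight $\beta+\alpha_{s+1}$. The range is $\sum_{j\le s}4^{j-s}\alpha_j$, and the rate is $\sqrt{d/n}$.
- **Block steps.** For $j=0,\dots,s$, give each position in $Q_j$ the weight $\beta$ minus the lower end of its cell. The range is $4^{j-s}b_{2^j}$, and the rate is $\sqrt{d\ell_{2^j}/(2n)}$.

The last rate is at most one, since $\ell_{2^j}\le2n/d$ whenever $Q_j\ne\emptyset$. The component of a step is minus the resulting increase of $(\beta\|x_t\|_\infty-f_w(\pi,x_t))_+$. These components are non-positive and sum to $-D_t$.

### 4.3 The Agent

**Long horizons ($\kappa=m$).** Set $y_t=\beta\|x_t\|_\infty$, so that
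$$f_\nu(\pi,x_t)=y_t+G_t(\pi)-D_t(\pi). \tag{5}$$
Draw an order from Algorithm 1, using all components. Let $\mathcal M=\{\lceil m/2\rceil,\dots,m\}$, which has at least $d/4$ positions. For each non-learnable $k\le d-m$ in turn, swap the items in position $d+1-k$ and in a fresh uniform position of $\mathcal M$. Play the result.

**Short horizons ($\kappa<m$).** Here $n\le d$, and no index is learnable. Let $k_0=\kappa$ and $k_{i+1}=\sigma(k_i)$, stopping at $k_I=m$.

For each $0\le i\le I-4$, run a *backup learner*. It keeps a mass, initially one, on every set of $k_i$ items. In each round it draws $T_i=\lfloor k_{i+2}/k_i\rfloor$ sets independently in proportion to mass, and lists their union. A set *beats* the list if it contains an item of strictly greater value than every listed item. The mass of each such set is then multiplied by $T_i+1$.

The baseline is
$$y_t=\max\Big\{\beta\|x_t\|_\infty,\ \max_{0\le i\le I-4}\mu(k_{i+3})\max_{v\in\text{list }i}x_t(v)\Big\}.$$
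Draw an order from Algorithm 1, using the top components. Take its first $\kappa-1$ items, then the backup lists in increasing $i$, and then all other items, skipping repeats. Shuffle the last $d-m$ positions uniformly, and play the result.

### 4.4 Practical Considerations

The agent needs to know $\mu$ and $n$. It optimizes over distributions on $d!$ orders, so it is not computationally efficient. Even finding the best order in hindsight contains the maximum coverage problem.

## 5 Analysis

**Theorem 1.** *For all $d\ge2$, $n\ge1$ and non-increasing $\mu\in[0,1]^d$,*
$$\mathcal R(n)\asymp\Psi(n).$$
*The lower bound holds even for binary values.*

**Theorem 2.** *Consider the latent ranked bandit with $L\ge d$ items and $K$ uniformly arriving users. Let $N=\lceil n/K\rceil$. Every agent has regret $\gtrsim(n/N)\Psi(N)$ on some instance, even if it is told $J_*$. An agent that is told $J_*$ can guarantee regret $\lesssim(n/N)\Psi(N)$.*

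### 5.1 Upper Bound

Define the *cost* of component $c$ at $\pi$ as
$$\frac{2\rho_c\log|Z_c|}{\epsilon_c}+\epsilon_c\sum_t|g_{t,c}(\pi)|.$$

**Lemma 1.** *In Algorithm 1, for every $\pi$, the sum $\sum_{t,c}\big(g_{t,c}(\pi)-\mathbb E_{p_t}g_{t,c}\big)$ is at most the total cost at $\pi$.*

*Proof.* Entropy has infinite slope at the boundary, so every $p_t^c$ has full support. First-order optimality gives
$$F_{t-1}(p)\le F_{t-1}(p_t)-\sum_c\eta_c^{-1}\operatorname{KL}(p^c\|p_t^c).$$
By Jensen's inequality,
$$\mathbb E_p\log(1+\eta_cg_{t,c})-\operatorname{KL}(p^c\|p_t^c)\le\log\mathbb E_{p_t}(1+\eta_cg_{t,c})\le\eta_c\mathbb E_{p_t}g_{t,c}.$$
Hence $\max F_t\le\max F_{t-1}+\sum_c\mathbb E_{p_t}g_{t,c}$. Also $\max F_0\le\sum_c\eta_c^{-1}\log|Z_c|$. Evaluate $F_n$ at the point mass on $\pi$, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. ∎

We next count descriptions. For $s<\bar s$, the value $Z_s(\pi)$ is determined by the items in each open block and their cells. Let $j\le s$ and $2^j\le d$. Since $\ell_{2^i}\le\ell_{2^j}+s-i$ for $i\le s$,
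$$\log|Z_s|\le2\sum_{i\le s,\ 2^i\le d}2^i\big(\ell_{2^i}+(s-i+1)\log4\big)\lesssim2^{s-j}H_j.$$
The final bound also holds at $s=\bar s$, because $\log d!\le2^{\bar s}$. Therefore
$$\sum_{s=j}^{\bar s}4^{j-s}\log|Z_s|\lesssim H_j. \tag{6}$$
Moreover, (3) gives
$$\sum_j\alpha_j^2H_j\le2A^2/n. \tag{7}$$

**Lemma 2.** *For any baselines and any $\pi$, the top components have total cost $O(A)$.*

*Proof.* If $A=0$, there are no such components. Otherwise, by (6) and (7), the first terms of the costs sum to $O(\lambda^{-1}\sum_j\alpha_j^2H_j)=O(A)$.

For the second terms, fix a round and let $g_{j,s}\ge0$ be the increments at $\pi$. We claim that $\sum_{j,s}g_{j,s}/\alpha_j\le2$.

Let $i$ be the largest block index with a positive increment, and consider the last positive increment of $P_i$. Just after it, the maximum is attained in $P_i$, so it is at most $\alpha_i$. All positive increments so far have $\alpha_j\ge\alpha_i$. They therefore contribute at most one to the sum.

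Later positive increments have $j<i<s$. They contribute at most $\sum_{j<i<s}4^{j-s}<1$. This proves the claim, so the second terms sum to at most $2n\lambda=2A$. ∎

**Long horizons.** Let $a_*=a_{\lceil m/2\rceil}$. Then $A\ge a_*\sqrt{nd}/2$, and (1) gives
$$\tilde B:=\sum_{k\le d-m}(a_*+b_k)\psi_k\le B+4A.$$

We first pass from $\mu$ to $\nu$. Since $f_\mu\le f_\nu+\lambda$, the best total reward falls by at most $A$.

For the agent, follow an item that attains $f_\nu$ before the swaps. For each non-learnable $k$, it ends in position $d+1-k$ with probability at most $4/d$. It then loses at most $a_*+b_k$ in weight. In every other case, its final $\mu$-weight is at least its initial $\nu$-weight. Since $\psi_k=n/d$ for these $k$, the total expected loss is at most $4\tilde B$.

Let $\pi$ maximize $\sum_tf_\nu(\pi,x_t)$. By (5) and Lemmas 1 and 2, it remains to bound the cost of the bottom components at $\pi$. For learnable $k$, put
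$$e_{t,k}=\big(\beta x_t(\pi(d+1-k))-f_\nu(\pi,x_t)\big)_+.$$

Designate one maximizing position of $\pi$ in each round. Some $l\in\mathcal M$ is designated at most $4n/d$ times. Swapping positions $l$ and $d+1-k$ changes the surrogate reward in round $t$ by at least
$$e_{t,k}-(a_*+b_k)\mathbf 1\{l\text{ is designated in round }t\}.$$
The optimality of $\pi$ thus implies
$$\sum_te_{t,k}\le\frac{4n}d(a_*+b_k). \tag{8}$$

*Shared steps.* By (6), (7), Cauchy–Schwarz and $\sum_jH_j\lesssim d$, the first terms of their costs sum to
$$O\Big(\sqrt{n/d}\,\sum_j\alpha_jH_j\Big)=O(A).$$
In round $t$, the absolute values of these components sum to at most $D_t(\pi)=\max_ke_{t,k}$. Learnable indices have $\psi_k\ge\sqrt{n/d}$. So by (8), the second terms sum to at most $4\tilde B$.

*Block steps.* Along the steps, $f_w(\pi,x_t)$ decreases to $f_\nu(\pi,x_t)$. A step of $Q_j$ changes it only if the current maximum is attained in $Q_j$, whose weights are then at most $\beta$. All decreases caused by these steps therefore lie between the levels $f_\nu(\pi,x_t)$ and $\beta\max_{q\in Q_j}x_t(\pi(q))$. They total at most $\sum_{k:\,d+1-k\in Q_j}e_{t,k}$.

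By (6) and (8), the steps of $Q_j$ cost
$$O\Big(2^j(a_*+b_{2^j})\sqrt{n\ell_{2^j}/d}\Big)=O\big(2^j(a_*+b_{2^j})\psi_{2^j}\big),$$
where we used $\ell_{2^j}\le2n/d$. By (3), these costs sum to $O(\tilde B)$. The regret is therefore $O(A+B)$.

**Short horizons.** By (4), the items of backup list $i$ occupy positions at most $2k_{i+2}\le k_{i+3}$. Before the shuffle, and with the last $d-m$ weights raised to $\beta$, the reward is thus at least $y_t$ plus the value of $G_t$ at the drawn order. Shuffling and restoring those weights costs at most $n\sum_kb_k/(d-m)\le3B$ in total expectation.

For any comparator $\pi$, let $\mu'=\min\{\mu,\mu(\kappa)\}$. Then
$$f_\mu(\pi,x_t)\le y_t+G_t(\pi)+\lambda+\big(f_{\mu'}(\pi,x_t)-y_t\big)_+. \tag{9}$$
To see this, take a maximizing position $k$, with value $x$. Apply $z+ax\le\min\{a,(z+ax)_+\}+z_+$ with $z=\mu'(k)x-y_t$ and $a=a_k$. Replacing $a_k$ by $\hat a_k$ loses at most $\lambda$.

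Lemmas 1 and 2 hold for every realization of the backup lists. They bound the regret for $G_t$ by $O(A)$, so only the last term of (9) remains.

Say that learner $i$ *errs* when the first $k_i$ items of $\pi$ beat its list. By symmetry, an extra independent draw beats $T_i$ draws with probability at most $1/(T_i+1)$. Hence the learner's expected total mass at most doubles in each round. Each error multiplies the mass of the comparator's set by $T_i+1$. Jensen's inequality and (4) bound the expected number of errors by
$$\frac{h_{k_i}+n}{\log(T_i+1)}\le\frac{2n\tau_{k_i}}{\tau_{k_{i+1}}}\le2n(1+\tau_{k_i})e^{-\tau_{k_i}}.$$
Since $\tau_{k_i}\ge(e/2)^i$, all learners together make $O(n)$ errors in expectation.

Let $q$ be a position attaining $f_{\mu'}(\pi,x_t)$. If $q>m$, the last term of (9) is zero. Otherwise, let $i$ be the smallest index with $q\le k_i$. Let $i'\ge i$ be the first index such that $i'\ge I-3$ or learner $i'$ does not err in round $t$. Then
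$$\mu'(q)\le\mu(k_{\max\{i-1,0\}}),\qquad y_t\ge\mu(k_{\min\{i'+3,I\}})\,x_t(\pi(q)).$$
Each step from $k_j$ to $k_{j+1}$ lowers $\mu$ by at most $S/n$. The last term of (9) is thus at most $(4+i'-i)S/n$, and $i'-i$ is at most the number of errors in round $t$. Summing over rounds gives $O(S)$ in expectation. The regret is $O(A+S+B)$. ∎

### 5.2 Lower Bound

Suppose that the $x_t$ are independent binary vectors, and that the law of each is invariant under permuting items. Then every agent has the same expected reward as a fixed order. Let $W(n)$ be the supremum, over such laws, of
$$\mathbb E\max_\pi\sum_{t\le n}\big[f_\mu(\pi,x_t)-\mathbb Ef_\mu(\mathrm{id},x_t)\big].$$
The function $W$ is non-decreasing, and $W\le\mathcal R$. We prove that, for a universal integer $C_0$,
$$W(C_0n)\gtrsim\Psi(n). \tag{10}$$
This completes Theorem 1, because $\mathcal R(C_0n)\le C_0\mathcal R(n)$, also when values are restricted to be binary.

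An item *hits* a round if its value in that round is one. Given an order chosen in hindsight, let $\Gamma_q$ be the expected number of rounds hit by its first $q$ items, minus the same number for a fixed order. Summation by parts shows that its expected advantage over a fixed order is
$$\sum_{q<d}\big(\mu(q)-\mu(q+1)\big)\Gamma_q. \tag{11}$$

We need a standard binomial estimate.

**Lemma 3.** *Let $X_1,\dots,X_r$, $r\ge2$, be i.i.d. binomial with mean $\theta$ and success probability at most $1/2$. Then both $\mathbb E\max_iX_i-\theta$ and $\theta-\mathbb E\min_iX_i$ are $\gtrsim\min\{\theta,\sqrt{\theta\log r}\}$.*

*Proof.* Let $Y_i=\pm(X_i-\theta)$, with one common sign. Jensen's inequality in $Y_r$ gives $\mathbb E\max_iY_i\ge\mathbb E(\max_{i<r}Y_i)_+$.

A centered binomial of variance $v$ has fourth moment at most $v+3v^2$. By Hölder's inequality, its positive and negative parts each have mean at least $v/(2\sqrt{1+3v})$. This proves the lemma when $u=\lfloor\min\{\theta,\log r\}/5\rfloor$ is zero.

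Otherwise, split the trials into $u$ nearly equal batches, each of variance $v\ge\theta/(4u)\ge1$. By the Paley–Zygmund inequality, each signed and centered batch sum is at least $\sqrt v/8$ with probability at least $1/64$. Thus
$$\mathbb P\big(Y_i\ge\sqrt{\theta u}/16\big)\ge64^{-u}\ge1/r.$$
With probability at least $1/2$, this event occurs for some $i<r$. ∎

A *greedy order* is specified by disjoint groups of items for its first few positions, and a set of target rounds for each of these positions. Each position in turn takes the item of its group that hits the most target rounds not yet hit. Ties are broken by index. The remaining items follow in index order.

**Lemma 4.** *For each round and each $q$, the first $q$ items of a greedy order are at least as likely to hit that round as those of a fixed order.*

*Proof.* Suppose that they miss round $t$. Replacing $x_t$ by zero preserves their scores and can only lower their competitors' scores. So the first $q$ items do not change. The event is therefore contained in the event that the first $q$ items of the modified order miss $x_t$. The modified order is independent of $x_t$. ∎

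**The bottom term.** In each round, let one uniformly chosen item have value one, and let the rest have value zero. Sort the items by decreasing count. Then $\Gamma_q$ is concave in $q$, and $\Gamma_0=\Gamma_d=0$.

For $q\le d/2$, form $q$ disjoint groups of $\lfloor d/q\rfloor$ items. The $q$ smallest counts sum to at most the sum of the group minima. Multinomial counts $c_i$ are negatively associated [Joag-Dev and Proschan, 1983], so within any group
$$\mathbb P(c_i>z\text{ for all }i)\le\prod_i\mathbb P(c_i>z).$$
Each expected minimum is thus at most that of independent binomials. Lemma 3 and (1) give
$$\Gamma_{d-q}\gtrsim q\psi_q\ge\tfrac12\sum_{k\le q}\psi_k,$$
where the last step uses $\psi_k\le\psi_q\ell_k/\ell_q$. By (11), $W(n)\gtrsim B$.

The same example gives two more bounds. Since $\Gamma_m\gtrsim\min\{n,\sqrt{nd}\}$, concavity implies
$$W(n)\gtrsim(\mu(k)-\beta)\min\{n,\sqrt{nd}\}\qquad(d/8\le k\le m). \tag{12}$$
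If we use only $\min\{n,k\}$ rounds, the first $k$ items hit them all. A fixed set of fewer than $m$ items hits each round with probability at most $1/2$. Hence
$$W(n)\ge\tfrac12\min\{n,k\}(\mu(k)-\beta)\qquad(k\le m). \tag{13}$$

**The middle term.** Fix $\kappa\le k<m$. We show that $W(n)\gtrsim n[\mu(k)-\mu(\sigma(k))]$. For $k>n/20$, this follows from (13).

Otherwise, let $u=\lfloor n/(20k)\rfloor$. Use $2ku$ rounds with independent Bernoulli values of mean $\gamma=1/(8\sigma(k))$. Take the greedy order with $k$ groups of $r=\lfloor d/k\rfloor$ items, targeting all rounds.

While fewer than $ku$ rounds have been hit, we can form $u$ disjoint batches of $k$ unhit rounds. A fresh item hits a round in every batch with probability at least
$$(k\gamma/2)^u\ge(32e^{\tau_k})^{-u}\ge e^{-5u\tau_k}\ge e^{-\ell_k/4}\ge1/r.$$
So at each position, with conditional probability at least $1/2$, either $ku$ rounds are already hit or $u$ new rounds are hit. The first $k$ items therefore hit at least $ku/2$ rounds in expectation. For $k\le q<\sigma(k)$,
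$$\Gamma_q\ge ku/2-2ku\,q\gamma\ge ku/4\ge n/160.$$
All other $\Gamma_q$ are non-negative by Lemma 4. By (11), $W(n)\gtrsim S$.

**The top term.** Here $i$ and $j$ range over the scales with $2^j<\kappa$, for which $H_j<n$. Put $\zeta_j=a_{2^j}-a_{2^{j+1}}$, so that $a_k\le\sum_j\zeta_j\mathbf 1\{k<2^{j+1}\}$. By (1),
$$\frac{A^2}n\le4\sum_{i,j}\zeta_i\zeta_jH_{\min\{i,j\}}\lesssim\sum_j\zeta_j^2H_j. \tag{14}$$
The last step uses $H_{\min\{i,j\}}\le1.1^{-|i-j|/2}\sqrt{H_iH_j}$.

If some scale has $2^j>d/8$, then $n>d/8$. Applying (12) at the smallest such $2^j$ gives
$$\sqrt{n\sum_{2^j>d/8}\zeta_j^2H_j}\ \le\ \sqrt{nd}\sum_{2^j>d/8}\zeta_j\ \lesssim\ W(n).$$

It remains to handle $\Sigma=\sum_{2^j\le d/8}\zeta_j^2H_j$, which we may assume is positive. For each of these scales, use
$$n_j=\big\lceil H_j+n\zeta_j^2H_j/\Sigma\big\rceil$$
rounds of *type $j$*, with independent Bernoulli values of mean $\gamma_j=2^{-j-2}$. The geometric growth of $H_j$ gives $\sum_jn_j\le C_0n$.

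Give each position $q\le d/4$ a group of $\lfloor\sqrt{d/q}\rfloor\ge2$ items. These sizes sum to at most $d$, and the logarithm of the size at position $q$ is $\gtrsim\ell_q$. Positions in $(2^{j-1},2^j]$ target the rounds of type $j$. Other positions have no targets.

Fix $j$, and let $X_q$ count the rounds of type $j$ missed by the first $q$ items of the greedy order. Condition on the values in all groups before position $q\le d/4$. If $q$ does not target type $j$, then $X_q$ has conditional mean $(1-\gamma_j)X_{q-1}$. If it does, Lemma 3 lowers this mean by at least a constant times
$$\min\Big\{\gamma_jX_{q-1},\sqrt{\gamma_jX_{q-1}\ell_{2^j}}\Big\}\ \gtrsim\ X_{q-1}\,2^{-j}\sqrt{H_j/n_j}.$$
Here we used $X_{q-1}\le n_j$ and $n_j\ge H_j$.

At least $2^{j-1}$ positions target type $j$. So for $2^j\le q<2^{j+1}$ and a universal $c>0$,
$$\mathbb EX_q\le n_j(1-\gamma_j)^q\exp\big(-c\sqrt{H_j/n_j}\big).$$
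We have $(1-\gamma_j)^q\ge1/2$, and the other types contribute non-negatively by Lemma 4. Thus $\Gamma_q\gtrsim\sqrt{n_jH_j}$ for these $q$, and $\Gamma_q\ge0$ for all $q$. By (11),
$$W(C_0n)\gtrsim\sum_{2^j\le d/8}\zeta_j\sqrt{n_jH_j}\ge\sqrt{n\Sigma}.$$
With (14), this gives $W(C_0n)\gtrsim A$. This proves (10) and Theorem 1. ∎

### 5.3 Many Users

**Lemma 5.** *For every positive integer $\Lambda$, we have $\Psi(\Lambda n)\gtrsim\sqrt\Lambda\,\Psi(n)$.*

*Proof.* Primes denote quantities at horizon $\Lambda n$. Directly from the definitions, $A'\ge\sqrt\Lambda A$ and $B'\ge\sqrt\Lambda B$.

If $S>0$, let $k<m$ attain it, and set $q=\max\{k,\kappa'\}$. Since $h_k\ge n$, we have $n[\mu(k)-\mu(q)]\le A'/\sqrt\Lambda$.

Iterate $\sigma'$ from $q$. By (4), within $O(\log2\Lambda)$ steps we reach $m$ or a position $l$ with $h_l\ge\Lambda h_k$. One more step reaches or passes $\sigma(k)$. Each step lowers $\mu$ by at most $S'/(\Lambda n)$. Hence
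$$S\le A'/\sqrt\Lambda+O(\log2\Lambda)\,S'/\Lambda.\qquad∎$$

*Proof of Theorem 2.* For the upper bound, run one copy of our agent per user, and restart it after every $N$ visits. There are at most $n/N+\min\{K,n\}\le3n/N$ runs. Each has regret $O(\Psi(N))$.

For the lower bound, let $V$ be the identity matrix followed by zero rows. Every list is then dominated by an order of $J_*$. We may thus assume that the agent plays such orders and observes the user's whole row.

Let $N'=C_0\Lambda N$. For each user, independently draw a pool $z_1,\dots,z_{N'}$ from the construction that proves (10) at horizon $\Lambda N$. In every round, the user's row of $U_t$ is a fresh uniform draw from this pool. Let $\bar f$ be the expected reward of a fixed order in one round.

By Jensen's inequality, the comparator's expected total reward is at least
$$n\big(\bar f+c\,\Psi(\Lambda N)/N'\big)$$
for a universal $c>0$.

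In round $t$, let $\mathcal S$ be the set of pool indices drawn at the current user's earlier visits. This set is independent of the pool, and $\mathbb E|\mathcal S|\le N$. Given $\mathcal S$, the agent's order is independent of the other pool vectors and of the current index. Its expected reward is therefore at most
$$\bar f+\mathbb EW(|\mathcal S|)/N'\le\bar f+2\mathcal R(N)/N'.$$
Here we used $W(s)\le\mathcal R(s)\le(1+s/N)\mathcal R(N)$.

The expected regret is at least $(n/N')\big(c\,\Psi(\Lambda N)-2\mathcal R(N)\big)$. By Theorem 1 and Lemma 5, a large universal $\Lambda$ makes this $\gtrsim(n/N)\Psi(N)$. Some fixed sequence of matrices attains at least this average. ∎

**Discussion 1.** *The pools produce i.i.d. values for each user. So, up to constants, ordering known items is no harder against an oblivious adversary than against stochastic users.*

*The conclusion of [Anonymous] announces a bound $O(d\sqrt{Ln}/\Delta+K\log n+Kd\log d)$, where $\Delta$ is a gap parameter. For fixed $d$, fixed non-constant $\mu$ and $n\ge K$, Theorem 2 gives a lower bound of order $\sqrt{Kn}$. The last two terms therefore cannot cover the worst-case cost of ordering. Our instances guarantee no gap, so we make no claim about the first term.*

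## 6 Examples

For $n\ge d\log(ed)$, Theorem 1 reads
$$\mathcal R(n)\asymp\sqrt{n\sum_{k<m}(\mu(k)-\beta)^2\log\frac{ed}k}\ +\ \sqrt{\frac nd}\sum_{k\le d-m}\big(\beta-\mu(d+1-k)\big)\sqrt{\log\frac{ed}k}.$$
Substitution gives the following rates in this range.

| Weights $\mu(k)$ | Minimax regret, up to constants |
|---|---|
| $\mathbf 1\{k\le q\}$, $1\le q\le d/2$ | $\sqrt{nq\log(ed/q)}$ |
| $\mathbf 1\{k\le d-q\}$, $1\le q\le d/2$ | $q\sqrt{n\log(ed/q)/d}$ |
| $1/k$ | $\sqrt{n\log d}$ |
| $1/\sqrt k$ | $\sqrt n\,\log d$ |
| $1/\log_2(k+1)$ | $\sqrt{nd}/\log^2d$ |
| $1-k/d$ | $\sqrt{nd}$ |

The last row is the worst case, since $\Psi(n)\lesssim\sqrt{nd}$ for all weights and horizons. The fourth row shows the effect of competition between positions. Adding the separate costs of its dyadic scales would give $\sqrt n\log^{3/2}d$.

The middle term can also be the only one present. Let $d$ be large and $n=\lfloor\log d\rfloor$, so that $\kappa=1$. With $k_0,\dots,k_I$ as in Section 4.3, set $\mu(k)=1-i/I$ for $k_i\le k<k_{i+1}$, and $\mu(k)=0$ for $k\ge m$. Then $A=B=0$ and $S\asymp n/I$.

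Here $\sigma(k)\le e^{4k}$, while (4) gives $\tau_{\sigma(k)}\ge e^{\tau_k}/2$ until $m$ is reached. So $I\asymp\log^*d$, the iterated logarithm, and
$$\mathcal R(n)\asymp n/\log^*d.$$

## 7 Related Work

**Zero-one weights:** A single non-zero weight gives prediction with expert advice [Cesa-Bianchi *et al.*, 1997]. The first row of the table recovers the coverage lower bound of Streeter and Golovin [2008]. The second row with $q=1$ recovers the rate of Kwon and Perchet [2016] for losses with one non-zero coordinate. Our lower bound builds on both kinds of example, and its top term makes all scales contribute within one order.

**Online ranking:** Helmbold and Warmuth [2009] and Ailon [2013] learn permutations under additive losses. Radlinski *et al.* [2008], Streeter and Golovin [2008] and Fotakis *et al.* [2020] give efficient algorithms for coverage objectives, with approximation factors. We compare with the exact best order.

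**Chaining:** Multi-scale descriptions in online learning appear in Cesa-Bianchi and Lugosi [1999] and Cesa-Bianchi *et al.* [2017]. Algorithm 1 combines multi-level entropy regularization [Asadi and Abbe, 2020; Martin *et al.*, 2022] with the Prod update [Cesa-Bianchi *et al.*, 2007]. The steps specific to our problem are Lemma 2, the exchange bound (8) and the ladder of backup learners.

**Partial feedback:** Simchowitz *et al.* [2016], Zhang and Tewari [2023] and Cesa-Bianchi and Papini [2026] study subsets or rankings when some values remain hidden. In our problem, the values of all the items being ordered are observed.

## 8 Conclusions

We determined, up to universal constants, the minimax regret of ordering $d$ known items under the position-weighted maximum reward, with full feedback and an oblivious adversary. For uniformly arriving users, this gives a lower bound for every latent ranked bandit algorithm. The bound is attained when the hott-topics items are known.

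Two questions are left open. The first is how the position weights affect the additional cost of finding those items. The second is which weights allow the optimal rate in polynomial time.

## References

N. Ailon. Online ranking: Discrete choice, Spearman correlation and other feedback. arXiv:1308.6797, 2013.

Anonymous. Non-stochastic low rank bandit. Manuscript.

A. R. Asadi and E. Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. *JMLR*, 2020.

N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 1997.

N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 1999.

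N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

N. Cesa-Bianchi and M. Papini. m-Set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.

D. Fotakis, T. Lianeas, G. Piliouras, and S. Skoulakis. Efficient online learning of optimal rankings: Dimensionality reduction via gradient descent. *NeurIPS*, 2020.

D. P. Helmbold and M. K. Warmuth. Learning permutations with exponential weights. *JMLR*, 2009.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.

J. Kwon and V. Perchet. Gains and losses are fundamentally different in regret minimization: The sparse case. *JMLR*, 2016.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

M. Martin, P. Mertikopoulos, T. Rahier, and H. Zenati. Nested bandits. *ICML*, 2022.

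F. Radlinski, R. Kleinberg, and T. Joachims. Learning diverse rankings with multi-armed bandits. *ICML*, 2008.

M. Simchowitz, K. Jamieson, and B. Recht. Best-of-K bandits. *COLT*, 2016.

M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NIPS*, 2008.

M. Zhang and A. Tewari. On the minimax regret in online ranking with top-k feedback. arXiv:2309.02425, 2023.
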